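# How Much Does Correlated Equilibrium Predict? A Threshold for Large Markov Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster who knows a Markov game, and knows that its agents follow some correlated equilibrium, can guarantee a certain saving in log-loss over uniform guessing. We determine this saving for large games with random rewards and arbitrary dynamics. For two agents with $m$ actions each and Gaussian rewards of correlation $\rho$, it is governed by $\kappa=m(1+\rho)/2$. If $\kappa\to0$, all correlated equilibria merge into one product distribution per state, and the saving tends to about 2.82 bits per round. If $\kappa\to\infty$, some exact equilibrium is almost uniform, and the saving is an explicit multiple of $(\ln\kappa)/\kappa$. With three or more agents the saving vanishes under every correlation structure. Our construction also applies to arbitrary bounded two-agent games: reward noise of size $\sigma\gg m^{-1/2}$ places an exact equilibrium next to any given diffuse strategy profile with regret $o(\sigma)$.

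**Keywords:** Correlated equilibria, causal entropy, random games, phase transitions

## 1. INTRODUCTION

A game usually has many correlated equilibria (CE) [1], so rationality alone does not single out a prediction. Ortiz, Schapire and Kakade [12] proposed selecting the CE of greatest entropy. Ziebart, Bagnell and Dey [19] carried this proposal to Markov games using causal entropy. They motivated it by worst-case prediction and gambling, and tested it on small random games. Their work leaves a basic quantity undetermined: how much is the assumption of equilibrium worth to a forecaster?

We answer this question for large random games. Uniform play is an *approximate* equilibrium of all the Gaussian games we study, but this says little about their exact equilibria. In some of these games every exact CE is far from uniform, and all of them nearly coincide. In others an exact CE is almost indistinguishable from uniform play. We locate the boundary between the two cases and find the optimal guarantee, with its leading constant, on both sides.

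Section 3 states this threshold theorem. It covers history-dependent equilibria, every horizon, and transitions chosen by an adversary who has seen the rewards. Section 4 constructs the high-entropy equilibria and extends the construction to perturbations of arbitrary games. Section 5 treats three or more agents, including the random games of [19]. Proofs are in the appendix.

## 2. BACKGROUND

We first define the equilibria and the prediction problem, and then review the work on which we build.

### 2.1 Markov Games and Correlation

**Definition 1.** A **Markov game** has $N$ agents with $m$ actions each, a finite state set $S$, rewards $r_i(s,a)$, transition probabilities $P(s'\mid s,a)$, an initial state, a horizon $T$ and a discount factor $\gamma\in[0,1]$.

A **history** $h$ lists the earlier states, recommendations and actions, followed by the current state. We include all such lists, whether or not they can occur. A **strategy profile** $\mu$ assigns a distribution $\mu_h$ over joint actions to each history. A joint action is drawn from $\mu_h$, and each agent is privately recommended her component. Recommendations and actions become public after the round. We write $V_i(h)$ for agent $i$'s expected discounted reward from $h$ onward when everyone obeys.

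**Definition 2.** A profile is a **correlated equilibrium** if no agent, at any history and given any recommendation, gains by taking another action and obeying afterwards. It is **strict** if all such deviations lose. It is **Markov** if $\mu_h$ depends only on the time and state, and **stationary** if it depends only on the state.

### 2.2 Prediction and Entropy

A **predictor** $q$ also assigns a distribution $q_h$ to each history. Logarithms are natural throughout.

**Definition 3.** The **predictive value** of a game is

$$W=\frac1T\,\sup_q\ \inf_{\mu\in\mathrm{CE}}\ \mathbb E_\mu\sum_{t=1}^T\ln\big(m^Nq_{h^t}(a^t)\big).$$

Restricting the infimum to Markov CE defines $W^{M}\ge W$.

Thus $N\ln m-W$ is the minimax log-loss per round. Equivalently, $W$ is the best growth rate that a gambler can guarantee at uniform odds.

Let $D(p)$ be the relative entropy of $p$ from the uniform distribution. Every CE $\mu$ gives the bound

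$$W\le\frac1T\,\mathbb E_\mu\sum_tD(\mu_{h^t}),\tag{1}$$

and every Markov CE gives the same bound on $W^M$. The right side is $N\ln m$ minus the causal entropy of $\mu$ per round. This is the easy half of the duality between entropy and prediction [9]. All our upper bounds come from (1), so our formulas for $W$ also determine the maximum causal entropy of a CE.

### 2.3 Random Games

**Definition 4.** In the **Gaussian ensemble** with correlation $\rho\in[-1,1]$, the two agents' reward matrices in state $s$ are

$$A_s=\tau Z_s+\sigma X_s,\qquad B_s=-\tau Z_s+\sigma X_s.$$

Here $Z_s,X_s$ are independent $m\times m$ standard Gaussian matrices, $\sigma^2=(1+\rho)/2$ and $\tau^2=1-\sigma^2$. We set $\kappa=\sigma^2m$.

This ensemble has been used to count Nash equilibria [3] (see also [11]) and to study learning dynamics [6]. Pure approximate equilibria of correlated random games are studied in [13].

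The closest results concern the zero-sum case $\rho=-1$. Berg and Engel [2] analyzed its optimal strategies by the replica method. Cosson and Massoulié [4] bounded its value using Gordon's inequality. Zhou [18] showed that the squared weights of an optimal strategy sum to about $\pi/m$. We need to control all CE, including those of general-sum games, and we know of no earlier asymptotic result on their entropy.

We use two Gaussian inequalities. Unmarked vector norms are Euclidean.

**Theorem 5 ([8, 16]).** *Let $U,V$ be nonempty compact sets, and let the matrix $G$ and vectors $g,g'$ be independent and standard Gaussian. For every real $c$,*

$$\Pr\Big[\min_{u\in U}\max_{v\in V}u^\top Gv<c\Big]\le2\Pr\Big[\min_{u\in U}\max_{v\in V}\big(\|v\|\langle g,u\rangle+\|u\|\langle g',v\rangle\big)\le c\Big].$$

**Theorem 6 ([15, 10]).** *Let $\mathcal K$ be a finite intersection of slabs $\{y:|\langle f_c,y\rangle|\le w_c\|f_c\|\}$ with relative widths $w_c\ge2$. Put $Q=\sum_ce^{-w_c^2/2}$. A standard Gaussian vector $g$ satisfies*

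$$\Pr[\operatorname{dist}(g,\mathcal K)^2\ge8Q+4z]\le e^{-z}.$$

This combines Šidák's inequality, which gives $\Pr[g\in\mathcal K]\ge\prod_c(1-e^{-w_c^2/2})\ge e^{-2Q}$, with Maurey's inequality $\mathbb E\,e^{\operatorname{dist}(g,\mathcal K)^2/4}\le1/\Pr[g\in\mathcal K]$.

## 3. THE PREDICTIVE VALUE OF EQUILIBRIUM

"With high probability" means with probability tending to one. We write $\gamma_E$ for Euler's constant and set

$$\Gamma=\frac{1+(T-1)(1-\gamma)^2}{T}.$$

**Theorem 7.** *Fix $S$ and $\gamma<1$, and let $m\to\infty$ in the Gaussian ensemble. The correlation may depend on $m$. The horizon and transitions may depend on $m$ and on the realized rewards.*

*(a) If $\kappa\to0$, then with high probability both $W$ and $W^M$ equal*

$$\ln(4\pi)-\gamma_E+o(1).$$

*Moreover, there are mixed actions $x_s,y_s$ such that $\|\mu_h-x_s\otimes y_s\|_1=o(1)$, uniformly over all CE $\mu$ and all histories $h$ ending in state $s$.*

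*(b) If $\kappa\to\infty$, then with high probability*

$$W=(1+o(1))\,\Gamma\,\frac{\ln\kappa}{\kappa},\qquad W\le W^M\le(1+o(1))\frac{\ln\kappa}{\kappa}.$$

*Moreover, one stationary profile, with every probability equal to $(1+o(1))/m^2$, is a strict CE for all transitions and horizons.*

*(c) If $\kappa$ is bounded, then $W$ is bounded away from zero in probability.*

Hence $W\to0$ in probability exactly when $m(1+\rho)\to\infty$. For example, a one-shot game with independent rewards has $W\sim(2\ln m)/m$. The constant in (a) is about 1.954 nats, or 2.82 bits.

With a single state, a Markov CE is a sequence of one-shot CE, so $W^M\sim(\ln\kappa)/\kappa$ in case (b). The factor $\Gamma$ then measures how much predictability is lost when deviations can be punished.

The threshold reflects a comparison of two scales. Moving a constant distance from the minimax strategies creates deviation gains of order at least $m^{-1/2}$. Favoring joint actions with a large common reward $X_{ij}$ yields a surplus of order $\sigma$ at a constant cost in entropy. The surplus can pay for obedience when $\sigma\gg m^{-1/2}$.

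Part (a) rests on the rigidity of nearly optimal strategies. For a probability vector $y$, define

$$R_A(y)=\sqrt m\,\max_i(Ay)_i,\qquad n(y)=\sqrt m\,\|y\|\ge1.$$

**Lemma 8.** *Let $A$ be standard Gaussian. There is a sequence $e_m\to0$ such that, for any given positive sequence $\varepsilon_m\to0$, the following hold with high probability.*

*(i) Every probability vector $y$ satisfies $R_A(y)\ge-e_m$ and $n(y)\le5+40R_A(y)$.*

*(ii) The convex set $\{y:R_A(y)\le\varepsilon_m\}$ has $\ell_1$-diameter $o(1)$. Uniformly on this set, $D(y)=\frac12(\ln(4\pi)-\gamma_E)+o(1)$.*

## 4. CONSTRUCTING HIGH-ENTROPY EQUILIBRIA

A natural first attempt is to recommend $(i,j)$ with probability proportional to $1+\delta X_{ij}$. This rewards obedience by $\delta\sigma$, but it also changes some deviation payoffs by about $\delta\sqrt{\ln m/m}$. It therefore misses the threshold by a logarithmic factor. Repairing rows separately does not suffice, because each repair affects the other agent's columns.

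We repair both at once. Call each row and each column of a matrix a **line**.

**Lemma 9.** *Fix $C$ and let $L\to\infty$ with $m$. Suppose each line carries at most $Cm$ test vectors $f$, supported on that line and satisfying $\|f\|_4^4\le Cm$. Let $X$ be a standard Gaussian matrix independent of the tests. With high probability there is a matrix $Y$ such that*

$$\max_{ij}|Y_{ij}|\le L,\qquad\max_f|\langle f,Y\rangle|\le L\sqrt m,\qquad\max_{\text{lines }\ell}\|(X-Y)|_\ell\|=o(\sqrt m).$$

Using the Gaussian measure of an intersection of slabs, and projecting a Gaussian vector onto it, are ideas from discrepancy theory [7, 14]. A single projection makes the error small on average. Exact equilibrium requires it to be small on every line, which we obtain by a multiscale argument.

For a distribution on action pairs, let $y^i$ be the law of the column given row $i$, and $x^j$ the law of the row given column $j$.

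**Lemma 10.** *Consider one state of the Gaussian ensemble. Fix $c>0$, and let $K\to\infty$ with $K\le\sqrt{2\ln\kappa}$. With high probability there is a distribution $\mu$, with all probabilities $(1+o(1))/m^2$, such that uniformly over $i\ne i'$,*

$$\sqrt m\,(Ay^i)_i=cK+o(K),\qquad\sqrt m\,(Ay^i)_{i'}\le K+o(K).$$

*The same bounds hold for the column agent. If $K=\sqrt{2\ln\kappa}$, then also $D(\mu)\le(c^2+o(1))(\ln\kappa)/\kappa$.*

Lemma 9 does not require the underlying game to be random, so it has a further consequence.

**Theorem 11.** *Fix $S,T,C$ and $\gamma\le1$. Take any sequence of two-agent Markov games with $m\to\infty$ in which each line of each reward matrix has mean fourth power at most $C$. Let $\nu$ be a Markov profile that is **diffuse**, meaning $1/C\le m^2\nu_h(a)\le C$. Suppose no deviation from $\nu$ gains more than $\varepsilon$, conditional on the recommendation.*

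*Add $\sigma X_s$ to both agents' rewards, where the $X_s$ are independent standard Gaussian matrices. If $\sigma^2m\to\infty$ and $\varepsilon=o(\sigma)$, then with high probability the perturbed game has a strict Markov CE $\mu$ with $\mu_h(a)/\nu_h(a)\to1$ uniformly.*

**Remark 12.** For $\sigma\le1$, Theorem 11 also holds when the agents receive independent noise. The zero-sum part of that noise can be absorbed into the original game, and it changes regrets by only $O(\sigma\sqrt{\ln m/m})$. Similarly, in the Gaussian ensemble with $\kappa\gg\ln m$ and fixed $T$, any diffuse Markov profile is close to an exact CE with high probability, provided the profile and transitions are chosen before the rewards.

## 5. GAMES WITH MORE AGENTS

With three agents there are $m^3$ joint actions but only $O(m^2)$ obedience constraints. A mediator then has enough freedom to lower the payoff of every deviation, even when there is no common surplus.

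**Theorem 13.** *Fix $S$, and let $N\ge3$, $m\ge2$ and $N+m\to\infty$. Consider either of the following models.*

*(i) In each state, reward vectors are independent across joint actions. Each reward has mean zero, variance one and uniformly bounded sub-Gaussian norm. Dependence across agents is arbitrary, transitions are arbitrary, and $\gamma<1$ is fixed.*

*(ii) Rewards depend only on the state, and the vectors $P(\cdot\mid s,a)$ are independent and uniform on the simplex.*

*With high probability, for every horizon,*

$$W\le W^M=O\!\left(\frac{N^3\ln^2(Nm)}{m^{N-2}}\right).$$

Model (ii) includes the experimental games of [19]. That paper reports growth rates of 1.026 and 0.517 bits for three and four agents with two actions, averaged over six particular equilibria. Theorem 13 shows that the rate any predictor can *guarantee* in these games decays exponentially with the number of agents.

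**Corollary 14 (Theorems 7 and 13).** *Fix $N\ge2$, $S$ and $\gamma<1$, and let $m\to\infty$. Suppose reward vectors are independent and identically distributed centered Gaussians with unit variances. Then $W\to0$ in probability if and only if $N\ge3$, or $N=2$ and $m(1+\rho)\to\infty$.*

## 6. CONCLUSIONS

We asked how much a forecaster gains from knowing that agents play a correlated equilibrium. In large Gaussian games, the guaranteed gain survives only for two agents whose reward correlation is within $O(1/m)$ of $-1$. Well inside that window, equilibrium determines the distribution of play. Outside it, a nonvanishing guarantee requires further information, such as observed behavior or a selection rule.

We have not determined the limit of $W$ when $\kappa$ tends to a positive constant. The exact two-agent formulas are also proved only for Gaussian rewards and a fixed state set.

## APPENDIX

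## A. PROOFS

Estimates of random quantities below hold with high probability. We write $\operatorname{avg}$ for a uniform average and $g_+,g_-\ge0$ for positive and negative parts.

We use standard facts about a standard Gaussian matrix $G$ [17]:

- Its operator norm is $O(\sqrt m)$, and its entries are $O(\sqrt{\ln m})$.
- The fourth powers on each line sum to at most $4m$.
- Its rows satisfy $\langle G_i,G_{i'}\rangle=m(\mathbf 1_{i=i'}+o(1))$ uniformly, and so do its columns.

Since $S$ is fixed, such events hold in all states at once, and we usually omit the subscript $s$. Both $A$ and $B^\top$ are standard Gaussian for every $\rho$.

**Lemma 8 *(Proof)*.** For nonzero $y\ge0$, let $d(y)$ be the quadratic Wasserstein distance between the empirical law of the numbers $\sqrt m\,y_j/\|y\|$ and the law of $\sqrt2\,\zeta_+$, where $\zeta$ is standard normal. Then $d\le2$, and $d$ is 1-Lipschitz on unit vectors. For a standard Gaussian vector $g$, the law of large numbers gives $d(g_-)=o(1)$.

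Fix $r\in[0,2]$. Let $U$ be the set of nonnegative unit vectors with $d\ge r$, and let $V$ be the simplex. If $U$ is nonempty, apply Theorem 5 to $A^\top$. As in [4], test the auxiliary problem with $v=g'_+/\|g'_+\|_1$. We have $\langle g',v\rangle=\|v\|\|g'_+\|$ and $\langle g,u\rangle\ge-\langle g_-,u\rangle$. The auxiliary value is therefore at least

$$\|v\|\min_{u\in U}\Big(\|g'_+\|-\|g_-\|+\tfrac12\|g_-\|\,\big\|u-g_-/\|g_-\|\big\|^2\Big).$$

Since $\|v\|\sim\sqrt{\pi/m}$ and $\|g'_+\|\sim\|g_-\|\sim\sqrt{m/2}$, this is at least $r^2/2-o(1)$. Using a grid of values of $r$ whose mesh shrinks slowly, we obtain $e'_m\to0$ such that every probability vector satisfies

$$R_A(y)\ge n(y)\big(d(y)^2/2-e'_m\big).\tag{2}$$

Comparing the means of the two laws gives $|1/n(y)-1/\sqrt\pi|\le d(y)$. If $d(y)\le1/4$, then $n(y)\le4$ and $R_A(y)\ge-4e'_m$. Otherwise (2) gives $R_A(y)\ge n(y)/40$ for large $m$. This proves (i) with $e_m=4e'_m$.

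On the set in (ii), inequality (2) gives $d(y)=o(1)$, and so $n(y)=\sqrt\pi+o(1)$. The set contains the midpoint of any two of its elements. Hence

$$\|y-y'\|_1^2\le m\|y-y'\|^2=2n(y)^2+2n(y')^2-4n\big(\tfrac{y+y'}2\big)^2=o(1).$$

Finally, the empirical law of $my_j$ converges in Wasserstein distance to that of $\sqrt{2\pi}\,\zeta_+$. The function $z\ln z$ is continuous and grows at most quadratically, so

$$D(y)\to\int_0^\infty ze^{-z^2/2}\ln(\sqrt{2\pi}\,z)\,dz=\tfrac12\big(\ln(4\pi)-\gamma_E\big).\qquad\square$$

**Lemma 9 *(Proof)*.** Let $\mathcal K$ be the compact convex set of matrices satisfying the first two conditions.

Consider any ordering of the $2m$ lines. For $k\ge0$ with $2^k\le2m$, let group $k$ consist of the lines with ranks in $[2^k,2^{k+1})$, and set $\theta_k=2^k/(2m)$. Let $E_k$ be the set of cells whose earliest line belongs to group $k$. These sets partition the matrix, and $|E_k|\le2^km$. A line in an earlier group misses $E_k$. A line in a later group meets it in at most $2^k$ cells.

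Define $\mathcal K_k\subset\mathbb R^{E_k}$ by three families of constraints:

1. Every coordinate is at most $L$ in absolute value.
2. $|\langle f|_{E_k},y\rangle|\le L\sqrt m/2$ for tests on lines in group $k$.
3. $|\langle f|_{E_k},y\rangle|\le L\theta_k^{1/8}\sqrt m/26$ for tests on lines in later groups.

Since $\sum_k\theta_k^{1/8}<13$, joining one point from each $\mathcal K_k$ produces a point of $\mathcal K$.

The first two families contain $O(2^km)$ slabs of relative width $\Omega(L)$. In the third, Cauchy–Schwarz gives $\|f|_{E_k}\|\le(2^kCm)^{1/4}=O(\theta_k^{1/4}\sqrt m)$. This family thus contains $O(2^km/\theta_k)$ slabs of relative width $\Omega(L\theta_k^{-1/8})$. For some constant $c>0$, the quantity $Q$ in Theorem 6 is therefore at most

$$O(2^km)\Big(e^{-cL^2}+\sup_{0<\theta\le1}\theta^{-1}e^{-cL^2\theta^{-1/4}}\Big)=o(2^km),$$

uniformly in $k$.

As the ordering varies, there are at most $(2m)^{2^{k+1}}$ possibilities for $(E_k,\mathcal K_k)$. Apply Theorem 6 to each with $z=3\cdot2^k\ln(2m)$. Except with probability $\sum_k(2m)^{-2^k}=o(1)$, all orderings and all $k$ satisfy

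$$\operatorname{dist}(X|_{E_k},\mathcal K_k)^2\le\epsilon_m2^km,$$

where $\epsilon_m\to0$ is deterministic.

Now take any probability weights on the lines, and order the lines so that $w_1\ge w_2\ge\cdots$. The two lines through a cell of $E_k$ have total weight at most $2w_{2^k}$. Joining the nearest points of the sets $\mathcal K_k$ gives $Y\in\mathcal K$ with

$$\sum_\ell w_\ell\|(X-Y)|_\ell\|^2\le2\epsilon_mm\sum_k2^kw_{2^k}\le4\epsilon_mm.$$

The left side is linear in $w$ and convex in $Y$. By the minimax theorem, a single $Y\in\mathcal K$ satisfies this bound for all $w$, and hence on every line. $\square$

**Lemma 10 *(Proof)*.** We first limit deviation payoffs by slightly changing the marginals. Put $\eta=\sqrt K e^{-K^2/4}$. Then $\eta\to0$ and $\eta\sqrt m\ge\sqrt K\to\infty$.

Apply Theorem 5 with $U$ the unit $\ell_1$-ball and $V=[1-\eta,1+\eta]^m$. Let $z_i=(|g_i|-K)_+$. The Gaussian tail bound gives $\mathbb E\|z\|^2\le2me^{-K^2/2}/K^2$, so $\|z\|=o(\eta\sqrt m)$. The choice $v=\mathbf 1+\eta\operatorname{sign}(g')$ has $\langle g',v\rangle\ge\eta m/2$. For every $u\in U$, the auxiliary objective is then at least

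$$-(1+\eta)\sqrt m\,(K+\|z\|\|u\|)+\|u\|\eta m/2\ge-(1+\eta)K\sqrt m.$$

By the minimax theorem, $\min_u\max_vu^\top Av=-\min_v\|Av\|_\infty$. So there is $v\in V$ for which $\alpha=Av/\sqrt m$ satisfies $\|\alpha\|_\infty\le(1+2\eta)K$. The operator norm bound gives $\|\alpha\|=O(\sqrt m)$. Choose $v'\in V$ and $\alpha'=B^\top v'/\sqrt m$ in the same way.

Next apply Lemma 9 conditionally on $Z$, with $L=\kappa^{1/4}$. The tests on each row are the rows of $Z$, and those on each column are the columns of $Z$. Set $\delta=cK/\sqrt\kappa$, and let $\mu$ be proportional to

$$M_{ij}=v'_iv_j-\frac{\alpha_iA_{ij}+\alpha'_jB_{ij}}{\sqrt m}+\delta Y_{ij}.$$

We have $\max|M_{ij}-1|\le3\eta+O(K\sqrt{\ln m/m})+\delta L=o(1)$. In particular, every line of $M$ sums to $(1+o(1))m$. Furthermore,

$$\frac1{\sqrt m}\sum_jM_{ij}A_{i'j}=v'_i\alpha_{i'}-\frac{\alpha_i\langle A_i,A_{i'}\rangle}m-\frac1m\sum_j\alpha'_jB_{ij}A_{i'j}+\frac{\delta\langle Y_i,A_{i'}\rangle}{\sqrt m}.$$

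The first two terms total $\alpha_{i'}\mathbf 1_{i\ne i'}+o(K)$. The third is $O(1)$, by Hölder's inequality and the fourth-power bounds. Lemma 9 gives $|\langle Y_i,Z_{i'}\rangle|\le L\sqrt m$ and $\langle Y_i,X_{i'}\rangle=m(\mathbf 1_{i=i'}+o(1))$. The last term is therefore

$$O(\delta L)+\delta\sqrt\kappa\,(\mathbf 1_{i=i'}+o(1))=cK\mathbf 1_{i=i'}+o(K).$$

This proves the payoff bounds for rows. The argument for columns is symmetric.

If $K=\sqrt{2\ln\kappa}$, then $\eta$ and $m^{-1/2}$ are both $o(\delta)$. The root mean square of $M-1$ is at most $3\eta+O(m^{-1/2})+(1+o(1))\delta=(1+o(1))\delta$. Since $M\to1$ uniformly, Taylor expansion gives $D(\mu)\le(1+o(1))\delta^2/2$, as claimed. $\square$

**Theorem 7 *(Proof)*.** All the events we use depend only on the rewards, so the estimates are uniform over transitions and horizons.

Fix a CE. At a history $h$, let $p,p'$ be the row and column marginals of $\mu_h$, and define

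$$G(h)=\sum_ip_iR_A(y^i)+\sum_jp'_jR_{B^\top}(x^j).$$

Each agent can answer every recommendation with an action that maximizes her current expected reward. Lemma 8(i) and backward induction thus give $\sqrt m\,V_i(h)\ge-e_m/(1-\gamma)$ at every history. Using the same deviation once more, for any $\rho$,

$$\sqrt m\,\big(V_1(h)+V_2(h)\big)\ge G(h)-o(1).\tag{3}$$

*Part (a).* Rows of $X$ have norm at most $2\sqrt m$, and $A+B=2\sigma X$. By Lemma 8(i),

$$\sqrt m\,\langle\mu_h,A+B\rangle\le4\sqrt\kappa\sum_ip_i\,n(y^i)\le4\sqrt\kappa\,(6+40G(h)).$$

Let $G^*=\max_hG(h)$. Summing over future rounds and applying (3) gives

$$G^*\le\frac{4\sqrt\kappa}{1-\gamma}(6+40G^*)+o(1).$$

Since $\kappa\to0$, we have $G^*\le o(1)$. So there is a deterministic $\varepsilon_m\to0$ such that, in every CE and at every history,

$$\sum_ip_i\big(R_A(y^i)+e_m\big)\le\varepsilon_m^2,$$

and likewise for the other agent. The summands are nonnegative.

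Let $\mathcal Y_s=\{y:R_{A_s}(y)\le\varepsilon_m\}$, and define $\mathcal X_s$ in the same way from $B_s^\top$. Convexity gives $p'\in\mathcal Y_s$ and $p\in\mathcal X_s$. By Markov's inequality, $y^i\in\mathcal Y_s$ except on rows of total probability at most $\varepsilon_m$. Let $x_s,y_s$ minimize $D$ on these two sets. Lemma 8(ii) now yields $\|\mu_h-x_s\otimes y_s\|_1=o(1)$.

The optimality condition for minimizing $D$ on a convex set [5] gives $\sum_jy_j\ln(my_{s,j})\ge D(y_s)$ for all $y\in\mathcal Y_s$. The same holds for $x_s$. The predictor $x_s\otimes y_s$ therefore earns at least

$$D(x_s)+D(y_s)=\ln(4\pi)-\gamma_E+o(1)$$

at every history. Conversely, backward induction produces a Markov Nash equilibrium. Its distributions are products, so $D(\mu_h)=D(p)+D(p')$. Lemma 8(ii) and (1) give the matching upper bound.

*Lower bounds in (b) and (c).* Take any $\bar\kappa\to\infty$ with $\kappa\le\bar\kappa\le m$. We show that

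$$W\ge(1-o(1))\,\Gamma\,(\ln\bar\kappa)/\bar\kappa.\tag{4}$$

Choosing $\bar\kappa=\kappa$ gives the lower bound in (b). Letting $\bar\kappa$ diverge arbitrarily slowly gives (c), because $\Gamma\ge(1-\gamma)^2$.

Put $K=\sqrt{2\ln\bar\kappa}$ and $k=\lceil m(\ln\bar\kappa)/\bar\kappa\rceil$. For fixed $\epsilon\in(0,1)$, the number of rows of $A$ with sum above $(1-\epsilon)K\sqrt m$ is binomial with mean $m\bar\kappa^{-(1-\epsilon)^2+o(1)}\gg k$. So the $k$ largest row sums are all at least $(1-o(1))K\sqrt m$.

Centered Gaussian rows are independent of their sums. The average of these $k$ rows, after centering, is therefore $\xi/\sqrt k$, where $\xi$ is distributed as a standard Gaussian vector minus its mean. Hence

$$R_A(y)\ge(1-o(1))K+\sqrt{m/k}\,\langle\xi,y\rangle.$$

Define $\xi'$ from $B^\top$ in the same way. Then (3) gives

$$\sqrt m\,\big(V_1(h)+V_2(h)\big)\ge(2-o(1))K+\sqrt{m/k}\;\mathbb E_{\mu_h}[\xi_j+\xi'_i].\tag{5}$$

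Set $c_0=0$, $c_t=1-\gamma$ for $1\le t<T$, and $c_T=1$. The weights $\beta_t=c_t-\gamma c_{t-1}$ lie in $[0,1]$ and satisfy

$$\sum_{t\le u}\beta_t\gamma^{u-t}=c_u,\qquad\sum_t\beta_t=\sum_tc_t^2=T\Gamma.$$

In each state define

$$F_t(i,j)=\frac K{\bar\kappa}\Big(\sqrt\kappa\,c_tX_{ij}-\frac{\beta_t}2\sqrt{m/k}\,(\xi_j+\xi'_i)\Big).$$

Multiply (5) at time $t$ by $\beta_tK/(2\bar\kappa)$, take expectations, and sum over $t$. Since the two rewards sum to $2\sigma X$, we obtain

$$\sum_t\mathbb E_\mu F_t\ge(1-o(1))\,T\Gamma\lambda^2,\qquad\text{where }\lambda=K/\sqrt{\bar\kappa}.$$

Here $m^{-1/2}\ll\lambda\ll1$. The coefficient of $X$ in $F_t$ is at most $c_t\lambda$, and those of $\xi,\xi'$ are $o(\lambda)$. Uniformly in $t$, it follows that

$$\operatorname{avg}F_t=o(\lambda^2),\qquad\operatorname{avg}F_t^2\le(c_t^2+o(1))\lambda^2,\qquad\operatorname{avg}|F_t|^3e^{|F_t|}=o(\lambda^2).$$

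The last estimate uses $|F_t|\le\lambda(|X_{ij}|+|\xi_j|+|\xi'_i|)$ and Markov's inequality. Thus $\ln\operatorname{avg}e^{F_t}\le(c_t^2+o(1))\lambda^2/2$.

The predictor proportional to $e^{F_t}$ consequently earns at least $(1-o(1))T\Gamma\lambda^2/2$ in total against every CE. This is (4).

*Upper bounds in (b).* Suppose we use a distribution from Lemma 10 with parameters $(K',c)$ in every state and round. Each round pays each agent $(cK'+o(K'))/\sqrt m$ in expectation. Since $\gamma<1$, continuation values at any given time differ across states by $o(K')/\sqrt m$. A deviation loses at least $(c-1-o(1))K'/\sqrt m$ immediately. So for $c>1$ this stationary profile is a strict CE.

Now put $K=\sqrt{2\ln\kappa}$ and fix $\epsilon>0$. The parameters $(K,1+\epsilon)$ and inequality (1) give $W^M\le((1+\epsilon)^2+o(1))(\ln\kappa)/\kappa$.

To bound $W$, use the following history-dependent profile. While everyone has obeyed, use parameters $(K,(1+\epsilon)c_t)$ at time $t$. After any deviation, switch permanently to the stationary CE with parameters $(\sqrt K,2)$. Only three distributions per state are involved.

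Since $\sum_{u=t}^T\gamma^{u-t}c_u=1$, an agent at a history without deviations receives $(1+\epsilon+o(1))K/\sqrt m$ by obeying, whatever her recommendation. By deviating she receives at most $(K+o(K)+O(\sqrt K))/\sqrt m$. The profile is therefore a CE, and (1) gives

$$W\le\big((1+\epsilon)^2+o(1)\big)\,\Gamma\,(\ln\kappa)/\kappa.$$

Letting $\epsilon\to0$ sufficiently slowly completes the proof. $\square$

**Theorem 11 *(Proof)*.** Choose $\delta\to0$ with $\delta\gg\varepsilon/\sigma+\sqrt{\ln m/m}$. Then choose $L\to\infty$ with $\delta L\to0$ and $L=o(\sigma\sqrt m)$.

Fix a time and state. Write $\omega=m^2\nu_h$, and let $Q_1,Q_2$ be the action-value matrices of $\nu$ in the unperturbed game. Continuation values are bounded, so the lines of these matrices have bounded mean fourth powers.

Apply Lemma 9 with the tests $(\omega_{ij})_j$ and $(\omega_{ij}Q_1(i',j))_j$, for all $i'$, on row $i$. Use the corresponding tests from $Q_2$ on the columns. Let $\mu_h(i,j)$ be proportional to $\omega_{ij}(1+\delta Y_{ij})$. Then $\mu_h/\nu_h\to1$ uniformly.

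By the test bounds, each marginal probability changes by a relative amount $O(\delta L/\sqrt m)=o(\delta\sigma)$. Each conditional expectation of $Q_1(i',\cdot)$ given row $i$ changes by $o(\delta\sigma)$, and so does the overall expectation of $Q_1$.

For the noise, Bernstein's inequality and the last conclusion of Lemma 9 give

$$\sum_j\omega_{ij}(1+\delta Y_{ij})X_{i'j}=O(\sqrt{m\ln m})+\delta\Big(\mathbf 1_{i=i'}\sum_j\omega_{ij}+o(m)\Big).$$

Given recommendation $i$, the noise thus adds $\delta\sigma(\mathbf 1_{i=i'}+o(1))$ to the expected reward of action $i'$. The same statements hold for the column agent, and they hold at all of the finitely many times and states.

By backward induction, each new value at time $t$ equals the old value plus $\delta\sigma\sum_{u=t}^T\gamma^{u-t}+o(\delta\sigma)$. The main added term does not depend on the state, so it does not affect incentives. Every deviation therefore gains at most $\varepsilon-\delta\sigma+o(\delta\sigma)<0$. $\square$

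**Theorem 13 *(Proof)*.** We treat both models together. In one state, let $\phi_i(a)$ be random vectors of fixed dimension, with mean zero, identity covariance and uniformly sub-Gaussian coordinates. Assume that the tuples $(\phi_1(a),\dots,\phi_N(a))$ are independent across $a$. Put

$$\ell=\ln(Nm),\qquad\theta=\sqrt{\ell/m^{N-1}},\qquad\Psi_j(a)=\sum_{e\ne a_j}\phi_j(e,a_{-j}).$$

We claim that, for a constant $C_1$ and uniformly over all indices,

$$\big\|\operatorname{avg}_{a_{-i}}\phi_i(b,a_{-i})\big\|\le C_1\theta,\qquad\|\Psi_j(a)\|=O(\sqrt{mN\ell}),\tag{6}$$

$$\operatorname{avg}_{a_{-i}}\Psi_j(a)\,\phi_i(b,a_{-i})^\top=\mathbf 1_{j=i,\ b\ne a_i}\,I+O\big(\sqrt{\ell/m^{N-2}}\big).\tag{7}$$

Sub-Gaussian tails and a union bound give (6).

For (7) with $j=i$, we are averaging $m^{N-1}$ independent terms with the stated mean and sub-exponential norm $O(\sqrt m)$. For $j\ne i$, first average over $a_j$. Displaying only the actions of $i$ and $j$, the result is

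$$\frac1m\Big[\Big(\sum_e\phi_j(a_i,e)\Big)\Big(\sum_e\phi_i(b,e)\Big)^{\!\top}-\sum_e\phi_j(a_i,e)\,\phi_i(b,e)^\top\Big].$$

This has mean zero and sub-exponential norm $O(1)$. It is independent across the $m^{N-2}$ choices of the remaining actions. In both cases Bernstein's inequality [17], with a union bound over $O(N^2m^2)$ entries, proves (7).

Now take any unit vectors $w_i$, which may depend on the game, and set $u_i=\langle w_i,\phi_i\rangle$. For a constant $\Lambda$, let $\mu$ be proportional to

$$M(a)=1-\Lambda\theta\sum_j\langle w_j,\Psi_j(a)\rangle.$$

By (6), $\|M-1\|_\infty=O(N^{3/2}\ell\,m^{-(N-2)/2})=o(1)$. Hence $D(\mu)=O(N^3\ell^2/m^{N-2})$. Since $N\sqrt{\ell/m^{N-2}}\to0$, equations (6) and (7) also give

$$\Big|\mathbb E_\mu[u_i(b,a_{-i})\mid a_i]+\Lambda\theta\,\mathbf 1_{b\ne a_i}\Big|\le(C_1+o(1))\theta.\tag{8}$$

In model (i), take $u_i=\phi_i=r_i(s,\cdot)$ and use the resulting stationary profile. By (8), all continuation values have magnitude at most $(C_1+o(1))\theta/(1-\gamma)$. A deviation thus gains at most $\big(2C_1/(1-\gamma)-\Lambda+o(1)\big)\theta$. This is negative for $\Lambda=3C_1/(1-\gamma)$.

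In model (ii), the case $|S|=1$ is immediate. Otherwise, let every $\phi_i(a)$ be the centered transition vector, written in $|S|-1$ coordinates with identity covariance. Whatever the continuation values of the states are, agent $i$'s action value is a constant plus a nonnegative multiple of some $\langle w_i,\phi_i(a)\rangle$. With $\Lambda=3C_1$, inequality (8) makes $\mu$ a CE of this stage game. Backward induction gives a Markov CE for every horizon.

In both models, (1) yields the claimed bound. $\square$
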